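# Exact privacy threshold for event-triggered consensus control with edge-based additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines when edge-based white noise protects the initial states in the event-triggered consensus scheme of Liang, Ding and Liu. We consider scalar agents on a digraph with a spanning tree, a gain $a(t)$ and a triggering threshold $h(t)$ that decay regularly (power laws are included), and an eavesdropper who listens over an infinite horizon. First, if $\inf h^2/a>0$, as for the original choice $h=\sqrt a$, any two initial values of a transmitting agent are distinguished with probability one. This follows from a general theorem: no control law obeying a stated drift bound can synchronize two such samplers. Second, an agent that both sends and receives is $(\varepsilon,\delta)$-differentially private for some $\varepsilon<\infty$, $\delta<1$ if and only if $\int_0^\infty h^2dt<\infty$. Meeting this condition more than squares the expected number of events. Finally, on strongly connected digraphs, a modified scheme keeps the original bound on the number of events and comes arbitrarily close to the best accuracy of unbiased protocols under Gaussian differential privacy.

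## I. Introduction

Consensus protocols for multi-agent systems (MASs) exchange signals from which the initial states may be inferred. Known countermeasures use encryption [2], state decomposition [3], or perturbations that cancel in the limit [4], [5]. With independent noise, the usual measure of protection is differential privacy.

In [6], differential privacy was introduced for iterative consensus. In [7], it was shown to be incompatible with exact averaging, and a class of Laplace mechanisms was optimized. In [8], [9], infinite-horizon privacy was obtained with decreasing gains and non-decaying noise, and [10] obtained privacy from inherent channel noise. Event-triggered algorithms in discrete time were studied in [11], [12]. The usual proof relies on forgetting: two executions that receive the same messages approach each other so quickly that the accumulated privacy loss is finite.

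Liang, Ding and Liu [1] combined the continuous-time stochastic approximation protocol of [13] with level-triggered sampling [14], a time-dependent threshold [15], and independent white noise on every edge. They analyzed convergence, accuracy and Zeno behavior. The noise is meant to hide the initial states, but the arXiv version of [1], to which we refer throughout, contains no privacy theorem. To our knowledge, no necessary and sufficient privacy condition is known for such a scheme.

We show that the triggering rule prevents forgetting. Under Assumptions 1 and 2 below, the contributions are the following.

1) If $\inf h^2/a>0$, two samplers started at different points have infinite integrated squared distance almost surely, for all drifts of order $a h\sqrt{\log t}$ (Theorem 1). Hence, in the scheme of [1], distinct initial values of a transmitting agent generate mutually singular observations, and rational initial values are recovered exactly (Theorem 2).

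2) An agent with in- and out-neighbors is differentially private exactly when $h$ is square integrable (Theorem 3). This condition raises the expected number of events from $O(\int_0^ta)$ to more than any multiple of $(\int_0^ta)^2$ (Corollary 1).

3) On strongly connected digraphs, triggering on a public copy of the state removes this cost. An explicit allocation of the edge noises then gives nearly optimal accuracy (Theorem 4).

The proof of Theorem 1 reduces to a walk whose jumps have tail exponent $1/2$. This is the critical exponent of Kemperman's oscillating random walk [16], for which logarithmic Lyapunov functions were used in [17]. We borrow that idea. Our walk is not Markov, and the controller influences both the signs and the laws of its jumps, so a different estimate is needed (Lemma 4).

Section II states the problem and Section III proves the results. Section IV works out an example and Section V concludes.

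**Notations:** $\iota_i$ is the $i$-th unit vector, $\|f\|_2$ is the norm of $L^2[0,\infty)$, and $Z$ is a standard normal variable. $\mathbb E$ and $\mathbb V$ denote mean and variance. We write $x^\pm=\max(\pm x,0)$ and $\log^\pm x=(\log x)^\pm$. The positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

## II. Problem Statement

Consider $N\ge2$ agents on a digraph $\mathcal G$ with edge set $\mathcal E$ and Laplacian $\mathcal L$. The weight $a_{ij}$ is positive if $(j,i)\in\mathcal E$, that is, if $i$ receives from $j$, and is zero otherwise. Let $d_i=\sum_ja_{ij}$.

Agent $i$ has state $x_i\in\mathbb R$, private initial value $\theta_i$, and held sample $\tilde x_i(t)=x_i(t_{k,i})$ for $t\in[t_{k,i},t_{k+1,i})$, where $t_{0,i}=0$. With $e_i=\tilde x_i-x_i$, the scheme is

$$dY_{ji}=\tilde x_j\,dt+\sigma_{ji}\,dw_{ji},\qquad (j,i)\in\mathcal E, \tag{1}$$

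$$dx_i=a(t)\,(dU_i-d_i\tilde x_i\,dt),\qquad U_i=\textstyle\sum_ja_{ij}Y_{ji}, \tag{2}$$

$$t_{k+1,i}=\inf\{t>t_{k,i}:|e_i(t)|\ge h(t)\}. \tag{3}$$

Here $Y_{ji}(0)=0$, $\sigma_{ji}>0$, and the $w_{ji}$ are independent standard Brownian motions. The scheme of [1] is the case $h=\sqrt a$.

**Assumption 1.** $\mathcal G$ has a spanning tree.

**Assumption 2.** The functions $a,h$ are positive and $C^2$ on $[0,\infty)$, with $\dot a\le0$ and $\dot h<0$. For some $\gamma\in(0.5,1)$ and $\beta>0$, as $t\to\infty$,
$$t\dot a/a\to-\gamma,\qquad t\dot h/h\to-\beta,\qquad t^2\ddot h/h=O(1).$$

**Remark 1.** Assumption 2 requires more smoothness than [1]. It covers the standard gain $a=a_0(1+t)^{-\gamma}$ with $h=\sqrt a$, and it allows logarithmic factors. Writing $\tau(t)=\int_0^ta$, it gives $a=t^{-\gamma+o(1)}$, $h=t^{-\beta+o(1)}$ and $\tau\sim ta/(1-\gamma)$.

**Lemma 1** (see [22]). *Under Assumption 1, zero is a simple eigenvalue of $\mathcal L$, with a left eigenvector $r$ normalized by $\sum_ir_i=1$, and the other eigenvalues have positive real parts. Hence $\|\mathcal Le^{-\mathcal Ls}\|\le Ce^{-cs}$ for $s\ge0$. If $\mathcal G$ is strongly connected, every $r_i$ is positive.*

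The eavesdropper knows the design and observes the noisy transcript $Y=(Y_{ji})$ on $[0,\infty)$. The event times are not revealed. Let $\mathbb P_\theta$ be the law of $Y$.

**Definition 1.** Fix $\Delta_0>0$. Agent $i$ is *$(\varepsilon,\delta)$-private* if
$$\mathbb P_{\theta'}(A)\le e^\varepsilon\mathbb P_\theta(A)+\delta$$
for all events $A$ and all $\theta,\theta'\in\mathbb R^N$ that differ only in entry $i$, by at most $\Delta_0$. It is *$\mu$-Gaussian private* [18] if this holds for every $\varepsilon\ge0$ with $\delta=\delta_\mu(\varepsilon):=\mathbb E(e^{\mu Z-\mu^2/2}-e^\varepsilon)^+<1$.

Our objective is to decide which thresholds give privacy, and at what cost.

## III. Main Results

### A. Likelihood and sensitivity

Put $\varsigma_i^2=\sum_ja_{ij}^2\sigma_{ji}^2$, $\nu_i=\sum_{k:(i,k)\in\mathcal E}\sigma_{ik}^{-2}$ and $b=-\mathcal L\tilde x$. For a constant matrix $\Sigma$ and standard Brownian motions $B_i$, the closed loop is
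$$dx=-a\mathcal L(x+e)\,dt+a\Sigma\,dw,\qquad dx_i=a\,(b_i\,dt+\varsigma_i\,dB_i). \tag{4}$$

Given $U_i$, the eavesdropper can replay (2)–(3) from any candidate $\theta_i'$. Primes denote the replayed quantities, and $q_i=\tilde x_i-\tilde x_i'$. For $(i,k)\in\mathcal E$, define
$$\log\Lambda_{ik}(t)=\sigma_{ik}^{-2}\Big(-\int_0^tq_i\,dY_{ik}+\frac12\int_0^t\big(\tilde x_i^2-(\tilde x_i')^2\big)ds\Big),\qquad \mathcal D_{ik}=\{\Lambda_{ik}(t)\to0\}.$$
These depend only on $\theta_i$, $\theta_i'$, $U_i$ and $Y_{ik}$.

**Lemma 2.** *Under Assumption 2, the scheme and its replays have finitely many events on bounded intervals. On $[0,t]$, each $\mathbb P_\theta$ is equivalent to the law of $(\sigma_{ji}w_{ji})$, and $d\mathbb P_{\theta'}/d\mathbb P_\theta=\prod_{(i,k)\in\mathcal E}\Lambda_{ik}(t)$. Moreover,*
$$\mathbb P_\theta(\mathcal D_{ik})\ge\mathbb P_\theta\{\|q_i\|_2=\infty\},\qquad \mathbb P_{\theta'}(\mathcal D_{ik})=0. \tag{5}$$

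**Proof.** The solution is explicit between events. Since $|e_i|\le h$, integration by parts and Gronwall's inequality give $|\tilde x_i(t)|\le C_T(1+\sup_{s\le t}|U_i(s)|)$ for $t\le T$. Thus $x_i$ is uniformly continuous there. Each event requires a displacement of at least $h(T)$, so events cannot accumulate. The same argument applies to (4).

Girsanov's theorem for drifts of linear growth [19, Corollary 3.5.16] gives the equivalence and the density. Under $\mathbb P_\theta$,
$$\log\Lambda_{ik}(t)=-\sigma_{ik}^{-1}\int_0^tq_i\,dw_{ik}-\tfrac12\sigma_{ik}^{-2}\int_0^tq_i^2\,ds. \tag{6}$$
By the strong law for martingales, this tends to $-\infty$ on $\{\|q_i\|_2=\infty\}$. Under $\mathbb P_{\theta'}$, the process $1/\Lambda_{ik}$ is a positive local martingale and cannot tend to infinity. ∎

Fix $i$, and write $\Delta=\theta_i-\theta_i'$, $D=x_i-x_i'$ and $g=e_i-e_i'$. Then $\dot D=-d_iaq_i$ and $q_i=D+g$, so
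$$q_i=\Delta e^{-d_i\tau}+g-\mathcal K_ig,\qquad (\mathcal K_if)(t):=d_i\int_0^ta(s)f(s)e^{-d_i(\tau(t)-\tau(s))}ds. \tag{7}$$

**Lemma 3.** *Let Assumptions 1 and 2 hold.*

*(a) For every input path, $|q_i|\le|\Delta|e^{-d_i\tau}+2h+2\mathcal K_ih$. If $d_i>0$, then $\mathcal K_ih\le Ch$ and $|q_i|+|D|\le Ch$, where $C$ depends on the initial values only through $\Delta$.*

*(b) $\mathbb E\|b\|^2=O(h^2+a)$, and $\|b\|=O(h+\sqrt{a\log t})$ a.s.*

**Proof.** The function $e^{-c\tau}$ decays faster than any power of $t$. For $f\in\{a,h\}$, L'Hôpital's rule gives
$$\int_0^ta(s)f(s)e^{-c(\tau(t)-\tau(s))}ds\sim f(t)/c. \tag{8}$$
Part (a) follows from (7), (8) and $|g|\le2h$.

By (4), (8) and Lemma 1, $b=-G+O(h)$, where
$$G(t)=\int_0^ta(s)\mathcal Le^{-\mathcal L(\tau(t)-\tau(s))}\Sigma\,dw(s),\qquad\mathbb E\|G\|^2=O(a).$$
Let $\tau(t_n)=n$. Then $a(t_{n+1})/a(t_n)\to1$, because $d\log a/d\tau\to0$. On $[t_n,t_{n+1}]$, the process $e^{\mathcal L(\tau(t)-n)}G(t)$ is a Gaussian martingale of variance $O(a(t_n))$. The Gaussian maximal inequality and the Borel–Cantelli lemma bound its supremum by $C\sqrt{a(t_n)\log n}$ for all large $n$. Since $n\le a(0)t_n$, part (b) follows. ∎

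### B. Synchronization analysis

At an event, the held sample moves by exactly $\pm h(t)$. The difference of two samples, taken modulo the threshold, therefore changes only while one sampler waits for the other to fire. This waiting time is a first passage time. The next lemma shows that a bounded drift cannot use it to steer the difference to zero. Its proof is in the Appendix.

Define the even, nonnegative function
$$W(z)=\log^-|z|+(1-|z|^{1/8})^+ .$$

**Lemma 4.** *For every $K_0>0$ there is $C_0>0$ with the following property. Let*
$$\xi_j(v)=y_j+\int_0^v\alpha_j\,ds+B_j(v),\qquad j=0,1,2,3,$$
*where the $B_j$ are possibly dependent Brownian motions of one filtration, the $\alpha_j$ are progressively measurable with $|\alpha_j|\le K_0$, $y_0>0$, and $y_1,y_2,y_3\ge2$. Suppose that the first time $V$ at which some $\xi_j$ vanishes is a.s. finite. Then, for all $z\ne0$,*
$$\mathbb E\,W(z\pm V)\le W(z)+C_0\,\mathbb E(V\wedge1).$$

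The following theorem uses neither the graph nor the form of the controller.

**Theorem 1.** *Let Assumption 2 hold and $\inf h^2/a>0$. Let $x,x'$ be scalar processes with $x(0)\ne x'(0)$ and*
$$dx=a\,(b\,dt+\varsigma\,dB),\qquad dx'=a\,(b'dt+\varsigma\,dB),\qquad\varsigma>0,$$
*where $B$ is a Brownian motion and $b,b'$ are progressively measurable and locally bounded, with*
$$|b|+|b'|=O\big(h\sqrt{\log t}\big)\quad\text{a.s.} \tag{9}$$
*Sample each process by rule (3). Then $q=\tilde x-\tilde x'$ satisfies $\|q\|_2=\infty$ a.s.*

**Proof.** The hypotheses give $\beta\le\gamma/2<1/2$. Below, an event means an event of either sampler.

*Step 1: a.s., $q$ never vanishes.* Let $S$ be an event time or $0$, with $q(S)\ne0$. At the next event $t$, the jump of $q$ is $jh(t)$ with $j\in\{0,\pm1,\pm2\}$. Since $h$ is strictly decreasing, this jump can cancel $q(S)$ only at one of at most two $\mathcal F_S$-measurable instants $t^*>S$.

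An event at $t^*$ requires $x(t^*)=\tilde x(S)\pm h(t^*)$, or the same for $x'$. Without drift this has probability zero, because $x(t^*)$ is conditionally Gaussian. By localization and Girsanov's theorem, it has probability zero with drift too. Induction proves the claim.

*Step 2: localization.* Fix an integer $K$, then a small $\eta\in(0,1)$ depending on $K$, and then a large rational $T$. The constants below do not depend on $\eta$ or $T$. Put $\zeta=T$ if $|q(T)|\ge h(T)/4$, and otherwise
$$\zeta=\inf\Big\{t\ge T:\ |b|+|b'|>Kh\sqrt{\log t}\ \text{ or }\int_T^tq^2ds\ge\eta\Big\}.$$
On $\{\|q\|_2<\infty\}$ there are arbitrarily large rational $T$ with $|q(T)|<h(T)/4$, because $\|h\|_2=\infty$ and $q$ is right-continuous. By (9), it suffices to prove that $\mathbb P\{\zeta=\infty\}=0$ for every $K$ and all large rational $T$.

For $t\ge T$, write $q=p+mh$. Here $m$ is the integer-valued step process with $m(T)=0$ that jumps by $j$ when $q$ jumps by $jh$. Then $p$ is continuous, and between events
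$$\dot p=m|\dot h|,\qquad \frac d{dt}\frac ph=\frac{q|\dot h|}{h^2}. \tag{10}$$
The function $\dot h^2/h^4=t^{2\beta-2+o(1)}$ is integrable. For large $T$, the Cauchy–Schwarz inequality shows that $p/h$ varies by at most $1/4$ on $[T,\zeta)$. Thus
$$|p|\le h/2,\qquad q^2\ge|m|h^2/4\qquad\text{on }[T,\zeta). \tag{11}$$

*Step 3: one inter-event interval.* Let $S_1<S_2<\cdots$ be the events after $T$, and put
$$u(t)=\frac1{t\,h(t)\log t},\qquad u_k=u(S_k),\qquad z_k=\frac{p(S_k)}{u_k},\qquad m_k=m(S_k).$$
For large $t$, $u$ is decreasing and $u\le h\le1$.

Suppose that $S_k<\zeta$ and $m_k\ne0$. Since $th^2\to\infty$, (11) and the definition of $\zeta$ give $S_{k+1}\wedge\zeta\le2S_k$. On $[S_k,2S_k]$, introduce the clock
$$v(t)=\frac{|m_k|\,(h(S_k)-h(t))}{u_k},\qquad\text{for which}\quad\dot v\asymp|m_k|h^2\log t. \tag{12}$$

The next event occurs when one of the four distances $h\pm e$, $h\pm e'$ vanishes. Multiply each of them by $\sqrt{\dot v}/(\varsigma a)$. This factor has logarithmic derivative $O(1/t)$, and the distances are at most $2h$. In the clock $v$, up to $S_{k+1}\wedge\zeta$, the four products therefore have unit diffusion coefficient and drift bounded by
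$$\frac{Ch/t+Kah\sqrt{\log t}}{\varsigma a\sqrt{\dot v}}\le K_0 .$$
One sampler has just fired, so three of the distances start at $h(S_k)$ or more. The corresponding products start above $ch^2\sqrt{\log S_k}/a\ge2$.

After $S_{k+1}\wedge\zeta$, continue the four products with an independent Brownian motion, and let $V_k$ be the first time at which one vanishes. If $m_k=0$, put $V_k=0$. In both cases set $\hat z_k=z_k+\operatorname{sgn}(m_k)V_k$. Lemma 4 gives, on $\{S_k<\zeta\}$,
$$\mathbb E\big[W(\hat z_k)-C_0(V_k\wedge1)\mid\mathcal F_{S_k}\big]\le W(z_k). \tag{13}$$
If $S_{k+1}<\zeta$, then (10) gives $z_{k+1}=\hat z_ku_k/u_{k+1}$. By Step 1, $z_1=q(T)/u_1\neq0$, and (13) shows inductively that the later $z_k$ are a.s. nonzero. By (11) and (12),
$$\sum_{k<n}V_k\le C_1\eta\log S_n\qquad\text{if }S_n<\zeta. \tag{14}$$

*Step 4: a supermartingale.* On $\{S_1<\zeta\}$, define
$$M_n=W(z_1)+\sum_{k\le n}\mathbf 1_{\{S_k<\zeta\}}\big[W(\hat z_k)-W(z_k)-C_0(V_k\wedge1)\big].$$
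Conditionally on $\mathcal F_{S_1}$, this is a supermartingale by (13).

Let $S_n<\zeta$ and $k<n$. We have $|z_{k+1}|\ge|\hat z_k|$, and $\log^+|\cdot|$ is $1$-Lipschitz. Hence
$$
\begin{aligned}
W(\hat z_k)-W(z_{k+1})&\ge\log^-|\hat z_k|-\log^-|z_{k+1}|\\
&=\log(u_k/u_{k+1})+\log^+|\hat z_k|-\log^+|z_{k+1}|\\
&\ge\log(u_k/u_{k+1})+\log^+|z_k|-\log^+|z_{k+1}|-V_k .
\end{aligned}
$$
Also $\log u_n+\log^+|z_n|=\log\max(u_n,|p(S_n)|)\le\log h(S_n)$. Summing over $k<n$ and using $W(\hat z_n)\ge0$ and (14), we obtain
$$M_n\ge\log u_1-C_0-\log h(S_n)-(1+C_0)C_1\eta\log S_n .$$
Choose $\eta$ with $(1+C_0)C_1\eta\le\beta/4$. For large $T$ this yields
$$M_n\ge\log u_1-C_0+\tfrac\beta4\log S_n\qquad\text{if }S_n<\zeta. \tag{15}$$

The sequence $M_n$ stops changing once $S_n\ge\zeta$. It is therefore bounded below by the $\mathcal F_{S_1}$-measurable number $\log u_1-C_0$, and it converges a.s. to a finite limit.

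On $\{\zeta=\infty\}$ there are infinitely many events, since otherwise $q$ would eventually be a nonzero constant. Then (15) gives $M_n\to\infty$. Hence $\mathbb P\{\zeta=\infty\}=0$. ∎

### C. Privacy analysis

We first treat the range of thresholds that contains the design of [1].

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\inf h^2/a>0$, and let $(i,k)\in\mathcal E$. Whenever $\theta_i\ne\theta_i'$,*
$$\mathbb P_\theta(\mathcal D_{ik})=1,\qquad\mathbb P_{\theta'}(\mathcal D_{ik})=0 .$$
*For every countable set $\Theta\subset\mathbb R$, there is a measurable function of $(U_i,Y_{ik})$ that equals $\theta_i$, $\mathbb P_\theta$-a.s., for all $\theta$ with $\theta_i\in\Theta$.*

**Proof.** If $d_i=0$, then $q_i$ is a nonzero constant. Otherwise, under $\mathbb P_\theta$, the true and replayed states have the form required in Theorem 1, with $b=b_i$ and $b'=b_i+d_iq_i$. Lemma 3 gives (9). In both cases $\|q_i\|_2=\infty$ a.s., and (5) proves the first claim.

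For the second claim, output the element of $\Theta$ against which the likelihood ratio $\Lambda_{ik}$ of every other element tends to zero. At most one element has this property, and the true value has it a.s. ∎

**Remark 2.** Theorem 2 holds however large the noise intensities are. The attack needs only the incoming links of the agent and one outgoing link. By (6) and Theorem 1, changing the deterministic feedback term in (2) does not stop it, as long as the true and replayed drifts satisfy (9).

We now allow every threshold in Assumption 2.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $d_i>0$, and let $(i,k)\in\mathcal E$. For any $\Delta_0>0$, agent $i$ is $(\varepsilon,\delta)$-private for some $\varepsilon<\infty$ and $\delta<1$ if and only if $\|h\|_2<\infty$. More precisely:*

*(a) If $\|h\|_2<\infty$, the agent is $\mu$-Gaussian private with*
$$\mu=\sqrt{\nu_i}\,\big(\Delta_0\|e^{-d_i\tau}\|_2+2\|h+\mathcal K_ih\|_2\big)<\infty .$$

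*(b) If $\|h\|_2=\infty$, put $\Gamma_i=1/h(0)+\int_0^\infty e^{-d_i\tau}d(1/h)\in(0,\infty)$. Fix $\Delta$ with $\Delta\Gamma_i\notin\mathbb Z$, and let $\theta'=\theta-\Delta\iota_i$. Then $\mathbb P_{\theta'}(\mathcal D_{ik})=0<\mathbb P_\theta(\mathcal D_{ik})$ for every $\theta$. Moreover, $\mathbb P_\theta(\mathcal D_{ik})\to1$ as $\theta_i\to\infty$ with the other entries fixed.*

**Proof.** The equivalence follows from (a) and (b), since (b) admits arbitrarily small $\Delta$.

(a) By (6) and Lemma 3(a), the likelihood ratio is the stochastic exponential of a continuous martingale with total quadratic variation $S=\nu_i\|q_i\|_2^2\le\mu^2$. It is uniformly integrable, and its limit $L$ is $d\mathbb P_{\theta'}/d\mathbb P_\theta$.

After a time change, $L=e^{B(S)-S/2}$, where $S\le\mu^2$ is a stopping time for a Brownian motion $B$. Optional stopping and convexity give
$$\mathbb P_{\theta'}(A)-e^\varepsilon\mathbb P_\theta(A)\le\mathbb E(L-e^\varepsilon)^+\le\delta_\mu(\varepsilon).$$
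This is a continuous-time form of adaptive Gaussian composition [20].

(b) *Step 1: reduction to a finite horizon.* Write $q_i=p+mh$ as in (10), now with $m(0)=0$, and put $\psi=p/h$. Then
$$|q_i|\ge h\operatorname{dist}(\psi,\mathbb Z),\qquad\dot\psi=q_i\frac{d}{dt}\frac1h=-H\dot D,\qquad H:=\frac{|\dot h|}{d_iah^2}.$$
By Assumption 2 and Lemma 3(a), $HD=O(1/(ta))$ tends to zero and $\dot HD=O(1/(t^2a))$ is integrable. Integration by parts shows that $\sup_{t\ge T}|\psi(t)-\psi(T)|\to0$ as $T\to\infty$, uniformly in $\theta$ and in the input path.

By (7) and Fubini's theorem,
$$\psi(T)=\Delta\Big(\frac1{h(0)}+\int_0^Te^{-d_i\tau}d(1/h)\Big)+\int_0^T\varphi_T\,g\,dt$$
for a deterministic continuous function $\varphi_T$. Let $3\rho=\operatorname{dist}(\Delta\Gamma_i,\mathbb Z)>0$, and fix $T$ large. On the event
$$A_T=\Big\{\Big|\int_0^T\varphi_T\,g\,dt\Big|<\rho\Big\},$$
we then have $|q_i|\ge\rho h$ for all $t\ge T$, so $\|q_i\|_2=\infty$. By (5), it remains to estimate $\mathbb P_\theta(A_T)$.

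*Step 2: large initial values.* Replace $\theta$ by $\theta+R\iota_i$ and let $R\to\infty$. By (4) and Lemma 3(a), both $b_i$ and $b_i+d_iq_i$ equal $-Rf+O(1)$ in mean square, uniformly on $[0,T]$, where $f=(\mathcal Le^{-\mathcal L\tau})_{ii}$. The function $f$ is analytic in $\tau$ and $f(0)=d_i>0$, so it has finitely many zeros in $[0,T]$.

Between events, $\chi=e_i/h\in[-1,1]$ satisfies
$$d\chi=\big(Raf/h+O(1)\big)dt-(\varsigma_ia/h)\,dB_i .$$
Let $I\subset[0,T]$ be a closed interval on which $f>0$, and let $n_-$ count the resets of $\chi$ from $-1$ in $I$. The function $-(\chi^-)^3$ is $C^2$ and nondecreasing in $\chi$. It jumps by $1$ at resets from $-1$ and is unchanged at resets from $+1$. The term containing $R$ in Itô's formula is nonnegative, so $\mathbb En_-=O(1)$.

The function $\chi(\chi-1)/2$ is also unchanged at resets from $+1$. Itô's formula for its product with any $\phi\in C^1(I)$ gives
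$$\mathbb E\Big|R\int_I\phi\,\frac{af}h\Big(\chi-\frac12\Big)dt\Big|=O(1).$$
By uniform approximation, $\int_I\varphi_T(e_i-h/2)\,dt\to0$ in $L^1$. The same holds for $e_i'$, so $\int_I\varphi_Tg\,dt\to0$. Intervals with $f<0$ are symmetric. Since $|g|\le2h$, small neighborhoods of the zeros of $f$ contribute arbitrarily little. Hence $\mathbb P_{\theta+R\iota_i}(A_T)\to1$.

*Step 3: arbitrary initial values.* By (2), adding $R$ to both initial values has the same effect on $e_i,e_i'$ as replacing $U_i(t)$ by $U_i(t)-d_iRt$. By Lemma 2 and the Cameron–Martin theorem, all the input laws involved are equivalent on $[0,T]$. Thus $\mathbb P_{\theta+R\iota_i}(A_T)>0$ for one $R$ implies $\mathbb P_\theta(A_T)>0$. ∎

### D. Communication analysis

Let $N_i(t)$ be the number of events of agent $i$ in $(0,t]$.

**Corollary 1.** *Let the assumptions of Theorem 3 hold. If $h^2\asymp a$, then $\mathbb EN_i(t)=O(\tau(t))$. If agent $i$ is $(\varepsilon,\delta)$-private for some $\varepsilon<\infty$ and $\delta<1$, then $\mathbb EN_i(t)/\tau^2(t)\to\infty$.*

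**Proof.** The process $(e_i/h)^2$ lies in $[0,1]$ and drops by $1$ at each event. Itô's formula, Lemma 3(b) and $\log(1/h)=O(\tau)$ give
$$\mathbb EN_i(t)=\varsigma_i^2\int_0^t\frac{a^2}{h^2}ds+O\Big(\int_0^ta\Big(1+\frac{\sqrt a}h\Big)ds\Big). \tag{16}$$
This proves the first claim. Privacy implies $\|h\|_2<\infty$, so $th^2\to0$ by monotonicity. Since $\tau\asymp ta$, we get $a/(h^2\tau)\to\infty$. The first term of (16) then dominates the second, and it grows faster than $\int_0^ta\tau\,ds=\tau^2/2$. ∎

### E. Controller redesign

The leakage arises because the private value enters the triggering rule. To avoid this, agent $i$ runs a copy $x_i^0$ of (2)–(3), with input $U_i$ and initial value $0$. It also fixes a step function $c_i$, with finitely many steps and bounded support, such that $d_i\int_0^\infty ac_i\,dt=1$. In (1) and (2), it replaces its held sample by
$$\tilde x_i(t)=\tilde x_i^0(t)+\theta_ic_i(t). \tag{17}$$
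This gradual release of $\theta_i$ is in the spirit of state decomposition [3].

Say that agent $i$ has *privacy slope* $\lambda_i$ if it is $\lambda_i\Delta_0$-Gaussian private for every $\Delta_0>0$.

**Theorem 4.** *Let $\mathcal G$ be strongly connected, let Assumption 2 hold with $h^2\asymp a$, and fix $\lambda_1,\dots,\lambda_N,\rho>0$. Choose*
$$\|c_i\|_2^2\le\frac{1+\rho}{d_i^2\|a\|_2^2},\qquad\sigma_{ik}^2=\frac{(1+\rho)\,r_i}{\lambda_i^2d_i\|a\|_2^2\,r_ka_{ki}} .$$

*(a) Under (17), agent $i$ has privacy slope $\lambda_i$ and $\mathbb EN_i(t)=O(\tau(t))$. All states converge in mean square to a value $x_\infty$ with*
$$\mathbb Ex_\infty=r^T\theta,\qquad\mathbb V(x_\infty)=(1+\rho)\sum_ir_i^2/\lambda_i^2 .$$

*(b) Consider any protocol over independent white noise links in which each signal of agent $i$ is a causal function of $\theta_i$ and the transcript, locally bounded on every path. Suppose that it has these slopes, and that its output $x_\infty$ is a function of the transcript with mean $r^T\theta$ for all $\theta$. Then $\mathbb V(x_\infty)\ge\sum_ir_i^2/\lambda_i^2$.*

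**Proof.** (a) Suitable $c_i$ are obtained by approximating $a/(d_i\|a\|_2^2)$ in $L^2$ and normalizing. From (2) and (17),
$$x_i=x_i^0+\theta_i\Big(1-d_i\int_0^tac_i\,ds\Big).$$
After a fixed time, therefore, $x_i=x_i^0$ and $\tilde x_i=\tilde x_i^0$. Before that time the differences are bounded. The proofs of Lemma 3(b) and (16) still apply, and give $\mathbb E\|\mathcal Lx\|^2\to0$ and the event bound.

Next, $r^Tx(t)=r^T\theta+\int_0^ta\,r^T\Sigma\,dw$ converges in mean square. Using $\sum_kr_ka_{ki}=r_id_i$, its limit has variance
$$\|a\|_2^2\sum_{(i,k)\in\mathcal E}r_k^2a_{ki}^2\sigma_{ik}^2=(1+\rho)\sum_ir_i^2/\lambda_i^2 .$$
The same identity gives $\nu_i\|c_i\|_2^2\le\lambda_i^2$. Since now $q_i=\Delta c_i$, the proof of Theorem 3(a) yields the slope $\lambda_i$.

(b) We use the Chapman–Robbins argument [21]. Let $L_i(t)$ be the density of $\mathbb P_{\theta+\Delta\iota_i}$ with respect to $\mathbb P_\theta$ on $[0,t]$. Gaussian privacy with parameter $\mu$ bounds the Rényi divergence of order two by $\mu^2$ [18]. Thus $\mathbb EL_i^2(t)\le e^{\lambda_i^2\Delta^2}$, and $L_i(t)$ has an $L^2$ limit $L_i$.

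Girsanov's density factorizes over the senders. For $i\ne j$, the product $L_i(t)L_j(t)$ is therefore the density of $\mathbb P_{\theta+\Delta\iota_i+\Delta\iota_j}$ and has mean one. Hence the variables $L_i-1$ are orthogonal.

We may assume $\mathbb V(x_\infty)<\infty$. Unbiasedness gives $\mathbb E[x_\infty(L_i-1)]=r_i\Delta$, so Bessel's inequality yields
$$\mathbb V(x_\infty)\ge\sum_i\frac{r_i^2\Delta^2}{e^{\lambda_i^2\Delta^2}-1}.$$
Let $\Delta\to0$. ∎

**Remark 3.** The value $\sum_ir_i^2/\lambda_i^2$ is also the variance caused by perturbing each initial state once. This parallels the optimality of one-shot Laplace noise in [7]. Theorem 4 shows that the edge noise alone can approach this value.

## IV. Example

The results concern an infinite horizon, so we illustrate them by calculation instead of simulation. Take a strongly connected digraph, $h=(1+t)^{-\beta}$, and $a=(1+t)^{-0.6}$, the exponent simulated in [1]. Theorems 2–4 and (16) give the following table.

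| Design | Privacy | $\mathbb EN_i(t)$ |
|---|---|---|
| $\beta=0.3$, as in [1] | all distinct initial states are mutually singular | $O(t^{0.4})$ |
| $0.3<\beta\le0.5$ | not $(\varepsilon,\delta)$-private for any $\delta<1$ | $\asymp t^{2\beta-0.2}$ |
| $\beta>0.5$ | Gaussian private | $\asymp t^{2\beta-0.2}$, above $t^{0.8}$ |
| (17) with $\beta=0.3$ | Gaussian private, nearly optimal accuracy | $O(t^{0.4})$ |

A second choice shows why Theorem 1 cannot be replaced by the simpler argument of Theorem 3(b). Let $a=(1+t)^{-2/3}$, $h=\sqrt a$ and $d_i=1$. Then $H\equiv1/3$, so $\psi(t)\to4\Delta/3$ on every path. For $\Delta=3/4$ this limit is an integer, and that argument gives no information. Theorem 2 still distinguishes the two initial values with probability one.

## V. Conclusion

For scalar agents with regularly decaying gain and threshold, the scheme (1)–(3) protects an agent that sends and receives exactly when the threshold is square integrable. With the threshold $\sqrt a$, any two initial values of a transmitting agent are distinguished almost surely over an infinite horizon. On strongly connected digraphs, triggering on a public copy restores privacy with the original event bound and nearly optimal accuracy.

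Two questions are not settled here. The first is whether almost every pair of initial values is mutually singular when $h^2=o(a)$ and $\|h\|_2=\infty$. The second is whether exact recovery in Theorem 2 extends from countable sets to all of $\mathbb R$.

## Appendix

### Proof of Lemma 4

Since $W$ is even, we take the plus sign. Put $\omega=\mathbb E(V\wedge1)$, and let $T_j$ be the first zero of $\xi_j$. Constants depend only on $K_0$. Without drift, the passage time from $y$ to $0$ has the law of $\ell=y^2/Z^2$, with density
$$y(2\pi v^3)^{-1/2}e^{-y^2/(2v)}\le\min\{yv^{-3/2},\ C/v,\ C/y^2\}. \tag{18}$$

*Step 1: uniform bounds.* For all $z\in\mathbb R$,
$$\mathbb E[W(z+T_j);\ \tfrac12\le T_j<\infty]\le C\quad\text{from any positive starting point}, \tag{19}$$
$$\mathbb E[W(z+T_j);\ T_j<\infty]\le C\quad\text{from any starting point}\ge1. \tag{20}$$
To see this, note that $W(z+\cdot)$ is square integrable and supported in an interval of length $2$. For (19), cover the relevant part of the support by $[v_1,v_1+2]$ with $v_1\ge\frac12$. Condition at time $v_1-\frac12$, and remove the drift on the next $\frac52$ time units. The Girsanov density has second moment at most $e^{5K_0^2/2}$. The Cauchy–Schwarz inequality and the bound $C/v$ in (18) give (19).

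For (20), treat $T_j<\frac12$ in the same way from time $0$, using the bound $C/y^2$. Both estimates also hold conditionally after a stopping time.

*Step 2: long intervals and distant boundaries.* Let $A=\{V=T_0\le1\}$. Conditioning at time $\frac12$ and using (19) gives
$$\mathbb E[1+W(z+V);\ V>1]\le C\,\mathbb P\{V>\tfrac12\}\le C\omega .$$
If $y_j\ge2$, let $R_j$ be the first time at which $\xi_j=1$. Doob's inequality gives
$$\mathbb P\{R_j\le V\wedge1\}\le\mathbb E\sup_{v\le V\wedge1}|\xi_j-y_j|^2\le C\omega.$$
Conditioning at $R_j$ and using (20), we get $\mathbb E[1+W(z+V);\ V=T_j\le1]\le C\omega$. Therefore
$$\mathbb E[1+W(z+V);\ A^c]\le C\omega. \tag{21}$$
If $y_0\ge2$, the same estimate covers $A$ and the lemma follows. From now on, let $y=y_0<2$.

*Step 3: $\omega\asymp y$.* Itô's formula for $1-e^{-\xi_0}$, stopped at $V\wedge1$, and (21) give
$$1-e^{-y}\le\mathbb P(A^c)+(K_0+\tfrac12)\omega\le C\omega.$$
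Conversely, compare $\xi_0$ with $y+K_0v+B_0(v)$. With $\Phi$ the standard normal distribution function, for $v\le1$,
$$\mathbb P\{V>v\}\le\Phi\Big(\frac{K_0v+y}{\sqrt v}\Big)-e^{-2K_0y}\Phi\Big(\frac{K_0v-y}{\sqrt v}\Big)\le\frac{Cy}{\sqrt v}.$$
Integrating over $v\in(0,1)$ gives $\omega\le Cy$.

*Step 4: removal of the drift.* Switch off the drift of $\xi_0$ at time $V\wedge1$, and let $T^*$ be the first zero of the resulting process. On $A$ we have $T^*=V$. Put $F(v)=W(z+v)-W(z)$. By $W\ge0$, (21) and Step 3, it suffices to prove $\mathbb EF(T^*)\le Cy$.

Let $\mathbb Q$ be the equivalent measure that removes the remaining drift. Under $\mathbb Q$, $T^*$ has the law of $\ell$. The relative entropy of $\mathbb P$ with respect to $\mathbb Q$ is at most $K_0^2\omega/2\le Cy$. The Donsker–Varadhan entropy inequality gives, for every $\lambda>0$,
$$\mathbb EF(T^*)\le\lambda^{-1}\big(Cy+\log\mathbb Ee^{\lambda F(\ell)}\big). \tag{22}$$
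Put $s=|z|$ and $\kappa=y/\sqrt s$. We distinguish three cases, with a small constant $s_0\le\frac12$ determined by the first two.

*Case 1: $s\le s_0$ and $\kappa\le s^{-1/16}$.* Let $X=\log|1+\ell/z|$. Then $\mathbb EX\ge0$. This is clear for $z>0$. For $z<0$,
$$\mathbb EX=\mathbb E\log|Z-\kappa|+\mathbb E\log|Z+\kappa|-2\,\mathbb E\log|Z|\ge0,$$
because $|Z\pm\kappa|$ stochastically dominates $|Z|$.

The definition of $W$ gives
$$F(\ell)\le-X-s^{1/8}(e^{X/8}-1)+C\ell^{1/8}\mathbf 1_{\{\ell>1/2\}}.$$
By (18), the last term has mean at most $Cy$. The quantity $e^{X/8}-1-X/8$ is nonnegative, and it is at least $c$ on $\{\ell\ge3s\}$. That event has probability
$$\mathbb P\{|Z|\le\kappa/\sqrt3\}\ge c\,(\kappa\wedge1)\ge c\,\kappa s^{1/16}.$$
Consequently,
$$\mathbb EF(\ell)\le Cy-c\,\kappa s^{3/16}.$$

Next, $|F(\ell)|\le2|X|$, because $W$ is $2$-Lipschitz as a function of $\log|z|$. The density of $\ell/s$ is at most $\kappa v^{-3/2}$, so
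$$\mathbb E\big[X^2e^{|X|/4}\big]\le\kappa\int_0^\infty\big(\log|1\pm v|\big)^2e^{|\log|1\pm v||/4}v^{-3/2}dv\le C\kappa .$$
For $\lambda\le\frac18$, Taylor's formula now gives $\log\mathbb Ee^{\lambda F(\ell)}\le\lambda\,\mathbb EF(\ell)+C\lambda^2\kappa$. Take $\lambda=s^{1/4}/8$ in (22). Since $y=\kappa s^{1/2}$,
$$\mathbb EF(T^*)\le\kappa\,(Cs^{1/4}-cs^{3/16})\le0$$
when $s_0$ is small enough.

*Case 2: $s\le s_0$ and $\kappa>s^{-1/16}$.* Here $y>s^{7/16}$. We have $e^{W(x)/2}\le C(1+|x|^{-1/2})$, and the bound $C/y^2$ in (18) gives $\mathbb E|z+\ell|^{-1/2}\le C/y$. With $\lambda=\frac12$, (22) yields
$$\mathbb EF(T^*)\le C+2\log(1/y)-\log(1/s)\le C-\tfrac18\log(1/s)\le0$$
when $s_0$ is small enough.

*Case 3: $s>s_0$.* Now $s_0$ is fixed. The function $(e^{F(v)/2}-1)^+$ is at most $Cv$ for $v\le s_0/2$, and at most $C(1+|z+v|^{-1/2})$ for all $v$. Integrating against $yv^{-3/2}$ gives $\log\mathbb Ee^{F(\ell)/2}\le Cy$. With $\lambda=\frac12$, (22) yields $\mathbb EF(T^*)\le Cy$. ∎
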